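# Odd Wheels, Fans and the Directed Steiner Tree Problem on Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The *directed Steiner tree* problem asks for a cheapest set of arcs along which every terminal of a digraph can reach a given root. Abdi, Feldmann, Guenin, Könemann and Sanità used Lehman's theorem to show that its directed cut linear programming (LP) relaxation is integral on acyclic digraphs with at most two non-terminal vertices.

We replace the bound on the number of non-terminal vertices by two families of excluded configurations, *odd wheels* and *fans*. The LP is integral on every acyclic digraph that contains neither. When every other vertex has an arc to the root, this condition is also necessary. The theorem allows directed cycles that avoid the non-terminal vertices reachable from two terminals, so it contains the integrality theorems for shortest paths and optimum arborescences as well. It does not contain the theorem for series-parallel digraphs.

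## 1 Introduction

An instance of the *directed Steiner tree* problem consists of a digraph $D=(V,A)$, weights $w\in\mathbb R_+^A$, a set $R\subseteq V$ of *terminals* and a *root* $r\in R$. We call the vertices of $R-\{r\}$ *clients* and those of $V-R$ *Steiner vertices*. A *Steiner tree* is a minimal arc set containing a dipath from each client to $r$, and the task is to find one of least weight. The directed cut LP minimizes $w^\top x$ over

$$Q(D):=\{x\in\mathbb R_+^A:\ x(\delta^+(U))\ge 1\ \text{ for all } U\subseteq V-\{r\}\text{ containing a client}\},$$

where $\delta^+(U)$ is the set of arcs leaving $U$. The minimal arc sets $\delta^+(U)$ occurring here are the *Steiner cuts*. We allow parallel arcs, assume that there are no loops and that no arc leaves $r$, and regard the empty polyhedron as integral.

Abdi, Feldmann, Guenin, Könemann and Sanità [1] asked when $Q(D)$ is integral. They derived the following from Lehman's theorem on minimally non-ideal clutters, part (iii) being new.

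**Theorem 1** ([1]). *$Q(D)$ is integral in each of these cases:*

- (i) $|R|=2$ [11],
- (ii) $R=V$ [10, 12],
- (iii) *$D$ is acyclic and $|V-R|\le2$,*
- (iv) *the underlying graph of $D$ is series-parallel* [14, 16, 17].

We give a criterion that contains (i)–(iii), allows any number of Steiner vertices, and is exact when the root is *universal*, meaning that every other vertex has an arc to it.

Say that $u$ *reaches* $v$ in a digraph if there is a $uv$-dipath, possibly of length zero. A Steiner vertex is *shared* if two different clients reach it. We call $D$ *essentially acyclic* if no directed cycle contains a shared Steiner vertex. This holds in each of the cases (i)–(iii). We write $[n]=\{1,\dots,n\}$.

An **odd wheel** of order $n$, where $n\ge3$ is odd, consists of a subdigraph $H$ of $D-r$, clients $u_1,\dots,u_n$ of $H$ and vertices $s_1,\dots,s_n$ of $H$ such that, within $H$,

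- (W1) $u_i$ reaches $s_j$ if and only if $j\in\{i,i+1\}$, with indices modulo $n$,
- (W2) every client of $H$ reaches at least two of $s_1,\dots,s_n$.

A **fan** of order $n\ge2$ consists of a subdigraph $H$ of $D-r$, clients $u,u'$ of $H$, distinct vertices $s_1,\dots,s_n$ of $H$, and distinct arcs $q_1,\dots,q_{n-1}$ that have both ends in $H$ but do not belong to $H$, such that, within $H$,

- (N1) $u$ reaches $s_1$, $u'$ reaches $s_n$, and no $s_i$ is reached by both $u$ and $u'$,
- (N2) for $i\in[n-1]$, both $u$ and $u'$ reach the tail of $q_i$, and the head of $q_i$ reaches $s_i$ and $s_{i+1}$,
- (N3) every client of $H$ reaches $u$ or $u'$.

The model odd wheel $W_n$ has the arcs $u_is_i$ and $u_is_{i+1}$ for $i\in[n]$. The model fan $F_n$ has clients $u,u'$, Steiner vertices $v,z_1,\dots,z_{n-1},s_1,\dots,s_n$, and arcs

$$us_1,\quad u's_n,\quad uv,\quad u'v,\qquad q_i=vz_i,\quad z_is_i,\quad z_is_{i+1}\quad(i\in[n-1]).$$

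**Theorem 2.** *Let $D$ be essentially acyclic.*

- (a) *If $D$ contains no odd wheel and no fan, then $Q(D)$ is integral.*
- (b) *If the root is universal, then $Q(D)$ is integral if and only if $D$ contains no odd wheel and no fan.*

Both configurations lie in $D-r$. So the theorem determines exactly which essentially acyclic digraphs $D-r$ give an integral polyhedron however the root is attached. In several natural classes only the odd wheels matter.

**Corollary 3.** *Let $D$ be acyclic, and suppose that one of the following holds:*

- (1) *$D$ has no dipath consisting of three Steiner vertices,*
- (2) *$D$ has at most three Steiner vertices,*
- (3) *$D-r$ has at most one dipath between any two vertices.*

*If $D$ contains no odd wheel, then $Q(D)$ is integral. In case (2) it suffices that $D$ contain no copy of $W_3$.*

For example, take any bipartite graph and regard its vertices as Steiner vertices. Replace each edge by a client with an arc to each of its ends, and add a universal root. By (1) the polyhedron is integral, although these digraphs have unbounded treewidth and arbitrarily many Steiner vertices.

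In §5 we show that neither hypothesis of Theorem 2 can be dropped, and that wheels and fans of all orders are needed. We also show that Theorem 2 does not cover Theorem 1(iv).

### 1.1 Related work and outline

The closest work is [1]. We take from it the use of Lehman's theorem, the notion of a marked digraph, and two facts about minimum cuts (Lemma 11 below). Our new step is to choose a counterexample that becomes integral whenever an arc of $D-r$ is deleted or redirected to the root. Lehman's theorem then identifies the cheap trees that a redirection creates.

Odd cycles are a familiar source of fractional solutions. Chopra and Rao [8] studied odd wheel inequalities for Steiner trees. Baïou and Barahona [4] characterized the integrality of the uncapacitated facility location relaxation by excluding certain odd cycles. The case of Theorem 2 in which every arc of $D-r$ goes from a client to a Steiner vertex is essentially their result for bipartite graphs.

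Up to reversing arcs, $F_2$ is the butterfly of network coding [3] without its source. Agarwal and Charikar [2] relate the benefit of coding to integrality gaps of Steiner tree relaxations, and Yin et al. [19] study it through undirected minors. The polyhedron with two clients was investigated by Ball, Liu and Pulleyblank [5]. We claim no novelty for the inequalities that wheels and fans give. Our contribution is that excluding these configurations suffices. In the related setting of directed two-commodity flows, Debgupta, Skutella and Warode [9] recently characterized sufficiency of the cut condition by two obstructions.

The consequences of Lehman's theorem that we need are in §2. In §3 we reduce Theorem 2 to a statement about critical marked digraphs, which is proved in §4. Examples are given in §5.

## 2 Consequences of Lehman's theorem

A *clutter* $\mathcal C$ on a finite set $E$ is a family of pairwise incomparable subsets of $E$. Its *blocker* $b(\mathcal C)$ consists of the minimal sets that meet every member, and $b(b(\mathcal C))=\mathcal C$. The clutter is *ideal* if

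$$Q(\mathcal C)=\{x\in\mathbb R_+^E: x(C)\ge1\text{ for all } C\in\mathcal C\}$$

is integral. Equivalently, each point of $Q(\mathcal C)$ dominates a convex combination of incidence vectors $\chi_T$ with $T\in b(\mathcal C)$.

*Deleting* an element discards the members containing it. *Contracting* it removes it from all members and keeps the minimal resulting sets. A clutter obtained by these operations is a *minor*, and minors of ideal clutters are ideal. A non-ideal clutter whose proper minors are all ideal is *minimally non-ideal (mni)*. We abbreviate $S\cup\{e\}$ and $S-\{e\}$ to $S+e$ and $S-e$.

**Theorem 4** (Lehman [15], Bridges and Ryser [7]; see also [18]). *Let $\mathcal C$ be an mni clutter on $E$, let $m=|E|$ and let $\mathcal T=b(\mathcal C)$. There are $C_1,\dots,C_m\in\mathcal C$ and $T_1,\dots,T_m\in\mathcal T$ for which one of two cases holds.*

**Degenerate case.** *We have $m\ge4$ and $E=\{e_1,\dots,e_m\}$, with $C_j=T_j=\{e_j,e_m\}$ for $j<m$ and $C_m=T_m=E-e_m$.*

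**Regular case.** *There are integers $c,t\ge2$ with $d:=ct-m\ge1$ such that:*

- *the $C_j$ are all the smallest members of $\mathcal C$, they have size $c$, and each element lies in $c$ of them;*
- *the $T_j$ are all the smallest members of $\mathcal T$, they have size $t$, and each element lies in $t$ of them;*
- *the vectors $\chi_{C_j}$ are linearly independent, and so are the vectors $\chi_{T_j}$;*
- *$|C_i\cap T_j|$ equals $1$ for $i\ne j$ and $d+1$ for $i=j$;*
- *for each $p\in E$,*
$$\sum_{j:\,p\in C_j}\chi_{T_j}=\mathbf 1+d\,\chi_{\{p\}}.\tag{$\star$}$$

We count the triangle $\{\{1,2\},\{2,3\},\{1,3\}\}$ as regular. In both cases put $I(p)=\{j:p\in C_j\}$. The following facts hold in both cases; see [1, Proposition 4].

- (L1) $|C_i\cap T_j|=1$ for $i\ne j$, and $|C_j\cap T_j|\ge2$.
- (L2) For distinct $e,f\in E$, some $C_i$ contains $e$ but not $f$, and so does some $T_j$.
- (L3) Each element lies in $C_j\cap T_j$ for at least two indices $j$.
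- (L4) No subset of $E$ meets every $C_j$ exactly once.

There is also a point $x^*\in Q(\mathcal C)$ with $x^*(C_j)=1$ for all $j$. In the regular case $x^*=\frac1c\mathbf 1$, so $x^*(E)=m/c<t$. In the degenerate case $x^*$ is $\frac{m-2}{m-1}$ on $e_m$ and $\frac1{m-1}$ elsewhere.

**Lemma 5.** *There are an odd $n\ge3$, distinct elements $p_1,\dots,p_n$ and indices $j_1,\dots,j_n$ such that $C_{j_i}\cap\{p_1,\dots,p_n\}=\{p_i,p_{i+1}\}$ for all $i$, with indices modulo $n$.*

*Proof.* Otherwise the matrix $M$ with rows $\chi_{C_j}$ is balanced, and so $\{x\ge0:Mx=\mathbf 1\}$ is integral [6, 13]. This polytope contains $x^*$, and hence an integer point, contrary to (L4). $\square$

**Lemma 6.** *In the regular case, let $p\in E$ and $S\subseteq E$. Suppose that $|S|<t$ and that $|S\cap C_j|=1$ for all $j\notin I(p)$. Then $S=T_i-p$ for some $i$ with $p\in C_i\cap T_i$.*

*Proof.* Let $M$ be as above. Then $M\mathbf 1=c\mathbf 1$ and $M\chi_{T_j}=\mathbf 1+d\chi_{\{j\}}$. By hypothesis, $M\chi_S$ is a linear combination of $\mathbf 1$ and the $\chi_{\{j\}}$ with $j\in I(p)$. Since $M$ is non-singular, $\chi_S$ is a linear combination of $\mathbf 1$ and the $\chi_{T_j}$ with $j\in I(p)$.

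By $(\star)$, the sets $T_j-p$ with $j\in I(p)$ partition $E-p$. Hence $S-p$ is a union of some of them. It is non-empty, because some $C_j$ avoids $p$ by (L2), and $S$ meets this $C_j$. The set $T_j-p$ has $t-1$ elements if $p\in T_j$ and $t$ elements otherwise. The lemma now follows from $|S|<t$. $\square$

## 3 A reduction of the main theorem

We begin with the necessity of the condition, which does not use acyclicity.

**Proposition 7.** *If the root is universal and $D$ contains an odd wheel or a fan, then $Q(D)$ is not integral.*

*Proof.* Let the configuration have order $n$. Give weight $0$ to the arcs of $H$ and to the arcs from clients outside $H$ to $r$. Give weight $1$ to one arc $s_ir$ for each $i$ and, for a fan, to each $q_i$. Give all other arcs weight $n$. We use a point $x$ that is $1$ on the arcs of weight $0$ and $0$ on the arcs of weight $n$.

For an odd wheel, let $x$ be $\frac12$ on the arcs of weight $1$. By (W2) we have $x\in Q(D)$, and its weight is $n/2$. By (W1), a Steiner tree of weight less than $n$ contains $s_ir$ or $s_{i+1}r$ for every $i$. So every Steiner tree has weight at least $(n+1)/2$.

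For a fan, let $x$ be $\frac1n$ on the arcs of weight $1$. The client $u$ has a walk to $r$ through $H$ and $s_1r$, and for each $i\in[n-1]$ a walk through $H$, $q_i$ and $s_{i+1}r$. No two of these $n$ walks share an arc of weight $1$. Symmetric walks exist for $u'$, and so by (N3) every client of $H$ has $n$ such walks. Thus $x\in Q(D)$, and its weight is $(2n-1)/n<2$. In a Steiner tree of weight at most $1$, both $u$ and $u'$ would reach the same $s_i$ within $H$, contrary to (N1). $\square$

**Remark 8.** *An odd wheel has at least three clients and three Steiner vertices. A fan has at least two clients, and the tail of each $q_i$ is a Steiner vertex. If $D$ is acyclic and contains a fan, then none of the conditions (1)–(3) of Corollary 3 holds.*

*Proof.* In an odd wheel the $u_i$ are distinct, and so are the $s_i$, by (W1). No $s_i$ reaches another $s_j$ in $H$, since $u_{i-1}$ and $u_i$ would then both reach $s_j$. By (W2), each $s_i$ is therefore a Steiner vertex.

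In a fan, $u\ne u'$ by (N1). If the tail of $q_i$ were a client, then by (N2) and (N3) one of $s_1,s_n$ would be reached by both $u$ and $u'$.

Now let $D$ be acyclic. The head of $q_i$ reaches no client in $H$, as (N3) and (N2) would give a directed cycle through $q_i$. Since $s_1\ne s_2$, the arc $q_1$ extends to a dipath on three Steiner vertices, so (1) fails. The vertices $s_1,\dots,s_n$ and the tail of $q_1$ are distinct Steiner vertices. If $n=2$, then by (N1) the head of $q_1$ is a fourth one. So (2) fails. Finally, $u$ reaches $s_1$ both in $H$ and through $q_1$, so (3) fails. $\square$

In particular, Theorem 2(a) implies parts (i)–(iii) of Theorem 1.

Following [1], a *marked digraph* is a pair $(D,\Gamma)$, where $\Gamma\subseteq A$ is the set of *active* arcs and the other arcs are *inactive*. Its Steiner cuts are the Steiner cuts of $D$ contained in $\Gamma$. Its Steiner trees are the minimal sets $S\subseteq\Gamma$ such that every client reaches $r$ using $S$ and the inactive arcs.

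By [1, Proposition 5], these two clutters on $\Gamma$ are blockers of each other. Moreover, the minors of the clutter of Steiner cuts are obtained precisely by deleting active arcs from the digraph and by making active arcs inactive. We call $(D,\Gamma)$ ideal or mni if its clutter of Steiner cuts is.

An arc with head $r$ is a *root arc*, and every other arc is *inner*. We call $(D,\Gamma)$ *critical* if

- (C1) it is mni,
- (C2) $D-r$ has no isolated vertex, and no two root arcs are parallel,
- (C3) a marked digraph $(D',\Gamma')$ with the same vertices, terminals and root is ideal whenever $D'-r$ arises from $D-r$ by deleting one arc.

**Theorem 9.** *If $(D,\Gamma)$ is critical and $D$ is essentially acyclic, then $D$ contains an odd wheel or a fan.*

We prove this in §4. First we deduce the results of the introduction.

*Proof of Theorem 2.* By Proposition 7 it suffices to prove (a). For a subdigraph $G$ of $D-r$, form $\widehat G$ by adding $r$ and one root arc at each vertex. The clients of $\widehat G$ are the clients of $D$ that lie in $G$.

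If $Q(\widehat G)$ is integral, then so is $Q(D')$ for every $D'$ with $D'-r=G$. Indeed, deleting an arc passes to a face, and of several parallel arcs only the cheapest affects the fractional or the integer optimum.

Suppose that $Q(D)$ is not integral. Then $Q(\widehat{D-r})$ is not integral either. Choose a minimal subdigraph $G$ of $D-r$ for which $Q(\widehat G)$ is not integral. It has no isolated vertex, as such a vertex only multiplies the polyhedron by a half-line.

Deleting and inactivating suitable arcs of $\widehat G$ gives an mni marked digraph $(D^*,\Gamma)$. By the observation above and the minimality of $G$, no arc of $G$ was deleted, and (C3) holds. So $(D^*,\Gamma)$ is critical. It is essentially acyclic because $D^*-r=G\subseteq D-r$. Theorem 9 gives an odd wheel or a fan in $G$, and hence in $D$. $\square$

*Proof of Corollary 3.* By Remark 8 there is no fan, so the first assertion follows from Theorem 2(a). In case (2), an odd wheel has order $3$, the Steiner vertices are $s_1,s_2,s_3$, and none of them reaches another in $H$. For each $i$, choose a client that $u_i$ reaches in $H$ and that reaches no other client in $H$. By (W1) and (W2) it reaches exactly $s_i$ and $s_{i+1}$ among the three, and it does so by single arcs. These clients give a copy of $W_3$. $\square$

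## 4 A proof of the reduced theorem

Throughout this section $(D,\Gamma)$ is critical, $D$ is essentially acyclic, and $G=D-r$. Let $\mathcal C$ and $\mathcal T$ be the clutters of Steiner cuts and Steiner trees of $(D,\Gamma)$. We use the notation of §2 with $E=\Gamma$.

For each $j\in[m]$ we fix two objects.

- $U_j$ is a minimal subset of $V-\{r\}$ that contains a client and has $\delta^+(U_j)=C_j$.
- $B_j$ is a Steiner tree of $D$ whose active arcs are exactly those of $T_j$. It exists by the minimality of $T_j$, and it is a tree directed towards $r$.

A vertex *freely reaches* another if it reaches it using only inactive arcs. No inactive arc leaves $U_j$, so a vertex of $U_j$ freely reaches only vertices of $U_j$. By (L1) we also have the following.

**Remark 10.** *If $i\ne j$, then a dipath of $B_i$ from a vertex of $U_j$ to $r$ uses the unique arc of $T_i\cap C_j$.*

The next two facts hold for every mni marked digraph.

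**Lemma 11** ([1, Lemma 7 and Remark 9]). *Each client in $U_j$ reaches every vertex of $U_j$ by a dipath inside $U_j$. If $U_i\cap U_j$ contains a client, then one of $U_i,U_j$ contains the other.*

### 4.1 Redirecting an arc to the root

For an inner arc $a$, let
$$J(a)=\{j:\text{ both ends of $a$ lie in }U_j\}.$$
Let $D_a$ be obtained from $D$ by moving the head of $a$ to $r$. The arc keeps its name and stays active or inactive.

**Lemma 12.** *For every inner arc $a$, there is a Steiner tree $S$ of $(D_a,\Gamma)$ such that $|S|\le x^*(\Gamma)$ and $|S\cap C_j|=1$ for all $j\notin J(a)$. Consequently $J(a)\ne\emptyset$, and every root arc of $D$ is active.*

*Proof.* For $U\subseteq V-\{r\}$, the redirection adds $a$ to $\delta^+(U)$ if both ends of $a$ lie in $U$, and otherwise leaves $\delta^+(U)$ unchanged. So $x^*$ satisfies all Steiner cut inequalities of $(D_a,\Gamma)$. By (C3), it dominates a convex combination, with positive coefficients, of Steiner trees of $(D_a,\Gamma)$.

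Let $j\notin J(a)$. Then $C_j$ is still the set of arcs leaving $U_j$, so each of these trees meets $C_j$. Since $x^*(C_j)=1$, each meets it exactly once. Take a smallest one as $S$.

By (L4), $J(a)\neq\emptyset$. As $G$ has no isolated vertex, every vertex of $G$ lies in some $U_j$. So every root arc belongs to some $C_j$ and is active. $\square$

**Lemma 13.** *In the regular case, let $p$ be a root arc, and let $a$ be an inner arc whose head freely reaches the tail of $p$. Then there is an index $i$ with $p\in C_i\cap T_i$ such that $T_i-p$ is a Steiner tree of $(D_a,\Gamma)$ and*
$$I(p)-i\ \subseteq\ J(a)\ \subseteq\ I(p).$$
*If $a$ is active, then $a\in T_i-p$.*

*Proof.* If $j\in J(a)$, then the tail of $p$ lies in $U_j$, so $j\in I(p)$. Since $x^*(\Gamma)<t$, Lemma 6 applies to the tree $S$ of Lemma 12 and gives $S=T_i-p$ with $p\in C_i\cap T_i$.

For $j\in I(p)-i$ we have $T_i\cap C_j=\{p\}$. So $S$ misses $C_j$, and hence $j\in J(a)$. If $a$ were active and not in $S$, then $S$ would contain a Steiner tree of $(D,\Gamma)$, although $|S|<t$. $\square$

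### 4.2 The position of the active arcs

Let $\Sigma$ be the set of shared Steiner vertices. By assumption, no directed cycle meets $\Sigma$.

**Lemma 14.**

- (1) *No inner arc leaves $\Sigma$.*
- (2) *Every active arc has its tail in $\Sigma$.*
- (3) *If one client reaches another, then each freely reaches the other.*

*Proof.* (1) Let $a=vw$ be inner with $v\in\Sigma$. If $w$ is a Steiner vertex, then it is shared. If $w$ is a client, take $j\in J(a)$. By Lemma 11, $w$ reaches $v$, which puts $v$ on a directed cycle.

(2) Suppose that an active arc $e$ has its tail $v$ outside $\Sigma$. Let $i\neq j$ be any two indices with $e\in C_i\cap T_i$ and $e\in C_j\cap T_j$. Such indices exist by (L3).

The sets $U_i$ and $U_j$ contain a common client. This is clear if $v$ is a client. Otherwise, all clients of $U_i\cup U_j$ reach $v$, and $v$ is not shared. By Lemma 11 we may therefore assume $U_i\subsetneq U_j$. Among all such triples $(e,i,j)$, choose one with $|U_i|$ least.

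By (L1) there is an arc $g\ne e$ in $C_i\cap T_i$. Its tail lies in $U_j$, so by Remark 10 the dipath of $B_i$ from $g$ to $r$ uses $e$. By (1), the tail of $g$ is outside $\Sigma$.

Choose $\ell\ne i$ with $g\in C_\ell\cap T_\ell$. As before, one of $U_i,U_\ell$ contains the other, and our choice forces $U_i\subsetneq U_\ell$. Now Remark 10 shows that the dipath of $B_i$ from $e$ to $r$ uses $g$. So each of $e,g$ precedes the other in the tree $B_i$, which is impossible.

(3) By (1) and (2), a dipath ending at a client avoids $\Sigma$ and has only inactive arcs. So it suffices to show that $u'$ reaches $u$ whenever $u\ne u'$ are clients joined by a $uu'$-dipath with no client in its interior.

Let $a=vu'$ be the last arc of this dipath. Since $J(a)\ne\emptyset$, Lemma 11 shows that $u'$ reaches $v$. If $v\ne u$, then $v$ is a shared Steiner vertex, which we have excluded. Hence $v=u$. $\square$

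By (3), reachability is an equivalence relation on the clients. We call its classes *groups*.

**Remark 15.** *Suppose that clients $u,u'$, distinct vertices $s_1,\dots,s_n$ of $G$ and distinct active inner arcs $q_1,\dots,q_{n-1}$, where $n\ge2$, satisfy (N1) and (N2) with respect to free reachability. Then $D$ contains a fan.*

*Proof.* Let $H$ consist of the vertices freely reached from $u$, $u'$ or the heads of the $q_i$, together with the inactive arcs between them. Then (N1) and (N2) hold in $H$. The heads of the $q_i$ lie in $\Sigma$ and reach no client, by Lemma 14(1) and (2). So (N3) follows from Lemma 14(3). $\square$

### 4.3 Finding an odd wheel

**Lemma 16.** *If no inner arc is active, then $D$ contains an odd wheel.*

*Proof.* No arc of $G$ leaves $U_j$. So, by Lemma 11, each client of $U_j$ reaches exactly the vertices of $U_j$ in $G$.

Take $p_1,\dots,p_n$ and $j_1,\dots,j_n$ from Lemma 5. Let $s_i$ be the tail of $p_i$, let $u_i$ be a client in $U_{j_i}$, and let $H$ be the subdigraph induced by $U_{j_1}\cup\dots\cup U_{j_n}$. Since $p_k$ is a root arc, $s_k\in U_j$ if and only if $p_k\in C_j$. This gives (W1) and (W2). $\square$

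From now on we assume that some inner arc is active, and we find a fan.

### 4.4 Finding a fan: the degenerate case

For each $j\in[m]$ choose a client $u_j\in U_j$. We apply Remark 15 with $n=2$.

**Case 1: $e_m$ is inner.** Every $T_j$ contains a root arc, so $e_1,\dots,e_{m-1}$ are root arcs. Let $s_1,s_2$ be the tails of $e_1,e_2$, and put $q_1=e_m$, $u=u_1$ and $u'=u_2$.

The trees $B_1$ and $B_2$ show that the head of $e_m$ freely reaches $s_1$ and $s_2$. By Remark 10, $u_1$ freely reaches the tail of $e_m$ in $B_2$, and $u_2$ does so in $B_1$. In $B_m$, the client $u_1$ freely reaches $s_1$ and $u_2$ freely reaches $s_2$. Finally, $s_2\notin U_1$ and $s_1\notin U_2$, because $e_2\notin C_1$ and $e_1\notin C_2$. So (N1) and (N2) hold.

**Case 2: $e_m$ is a root arc.** All active inner arcs now belong to $T_m=C_m$. Let $e_i$ be one that is farthest from $r$ in $B_m$. On the dipath of $B_m$ from its head to $r$, let $e_h$ be the first active arc and let $e_\ell$ be the root arc. Possibly $h=\ell$. Let $s_1,s_2$ be the tails of $e_m,e_h$, and put $q_1=e_i$, $u=u_i$ and $u'=u_m$.

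- The head of $e_i$ freely reaches $s_1$ in $B_i$ and $s_2$ in $B_m$.
- By Remark 10 and the choice of $e_i$, the client $u_i$ freely reaches the tail of $e_i$ in $B_m$. It freely reaches $s_1$ in $B_\ell$, since both active arcs of $B_\ell$ are root arcs.
- We have $s_2\notin U_i$, since otherwise the dipath of $B_m$ from $s_2$ to $r$ would use $e_i$. So $u_i$ does not freely reach $s_2$.
- Every active inner arc leaves $U_m$, so none lies inside $U_m$. By Lemma 11, $u_m$ freely reaches exactly the vertices of $U_m$. These include $s_2$ and the tail of $e_i$, but not $s_1$.

Again (N1) and (N2) hold. In both cases $D$ contains a fan of order $2$.

### 4.5 Finding a fan: the regular case

The main step is to show that the smallest Steiner trees have only two active arcs.

**Lemma 17.** $t=2$.

*Proof.* By Lemma 14, all active inner arcs lie within $\Sigma$, and no directed cycle meets $\Sigma$. So we can choose an active inner arc $q$ whose head does not reach the tail of any active inner arc.

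Let $P$ be a maximal dipath starting at the head of $q$ in which each arc is inactive and is the only arc of $D$ leaving its tail. It may have length zero. Let $z$ be its last vertex. All vertices of $P$ lie in $\Sigma$.

If $q\in T_j$, then the dipath of $B_j$ from $q$ to $r$ follows $P$ to $z$, continues along inactive arcs, and ends with a root arc of $T_j$. Let $p$ be a root arc obtained in this way. By (L2) some $T_j$ contains $q$ but not $p$, and it gives a second root arc $f$. Thus $z$ freely reaches the tails of both $p$ and $f$.

**Claim 1.** *At least two inactive arcs leave $z$.*

*Proof.* A root arc $g$ with tail $z$ would satisfy $I(g)\subseteq I(p)\cap I(f)$. This contradicts (L2), since $g$ differs from at least one of $p,f$. By the choice of $q$, no active inner arc leaves $z$ either. Some arc leaves $z$, so the maximality of $P$ gives at least two. $\diamond$

**Claim 2.** *Every dipath from a client to $z$ uses $q$.*

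*Proof.* Let $a$ be any arc with its head on $P$. Apply Lemma 13 to $p$ and $a$, obtaining an index $i$. Applied to $f$ and $a$, the lemma also gives $J(a)\subseteq I(f)$. Hence $I(p)-i\subseteq I(f)$.

By (L2), $I(p)\not\subseteq I(f)$. So $i$ is the unique element of $I(p)-I(f)$, and it does not depend on $a$. The same set $S=T_i-p$ is therefore a Steiner tree of $(D_a,\Gamma)$ for every such $a$.

Taking $a=q$ gives $q\in S$. Fix $j\in I(p)-i$, which is possible as $c\geq2$. Then $S\cap C_j=\emptyset$. Also $j\in J(q)$, so $z\in U_j$.

Suppose now that some arc $a\ne q$ has its head on $P$ and is not an arc of $P$. As $S$ is a Steiner tree of $(D_a,\Gamma)$ containing $q$, there is a dipath to $r$ in $D_a$ that uses $q$ and has all its active arcs in $S$. After $q$, it follows $P$ to $z$.

The part after $z$ does not use $a$. Otherwise $z$ would reach the tail of $a$ in $G$, and $a$ and $P$ would close a directed cycle through $z$. So this part is a dipath of $D$ from $z\in U_j$ to $r$. It must use an arc of $S\cap C_j$, a contradiction.

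Thus $q$ is the only arc outside $P$ with its head on $P$. Since $P$ contains no client, the claim follows. $\diamond$

Let $a_1,a_2$ be distinct inactive arcs leaving $z$, and let $k\in\{1,2\}$. The marked digraph $(D-a_k,\Gamma)$ is ideal by (C3). Each of its Steiner trees has at least $t$ arcs, whereas $x^*(\Gamma)<t$. So $x^*=\frac1c\mathbf 1$ violates one of its cut inequalities.

That is, there is a set $Y_k\subseteq V-\{r\}$ containing a client such that
$$N_k:=\delta^+_{D}(Y_k)-a_k$$
consists of fewer than $c$ active arcs. Every member of $\mathcal C$ has at least $c$ arcs, so $a_k$ does leave $Y_k$. In particular, $z\in Y_k$.

A dipath from a client of $Y_k$ to $r$ uses an arc of $N_k+a_k$. By Claim 2 it therefore uses an arc of $N_k+q$. So $N_k+q$ meets every member of $\mathcal T$, and hence contains a member of $\mathcal C$. It follows that $q\notin N_k$ and that $N_k+q=C_{j_k}$ for some $j_k\in[m]$.

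Now let $T_j$ contain $q$. The dipath of $B_j$ from $z$ to $r$ avoids $a_k$ for at least one $k$, and so it leaves $Y_k$ through $N_k$. Then $|T_j\cap C_{j_k}|\ge2$, and (L1) gives $j=j_k$. Hence $q$ lies in at most two of the sets $T_j$. It lies in exactly $t$ of them, so $t=2$. $\square$

By Lemma 17, $T_1,\dots,T_m$ are the edges of a $2$-regular graph with vertex set $\Gamma$. Their incidence vectors are linearly independent, so every component is an odd cycle. Let $Z$ be a component containing an inner arc.

Let $q\in Z$ be inner. Every $T_j$ contains a root arc, so both neighbours of $q$ in $Z$ are root arcs. The corresponding trees $B_j$ show that the head of $q$ freely reaches their tails. By Lemma 13, $\{q\}$ is a Steiner tree of $(D_q,\Gamma)$. Thus:

> $(\dagger)$ For each inner $q\in Z$, every client freely reaches the tail of $q$, and the head of $q$ freely reaches the tails of both neighbours of $q$.

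Say that a root arc *serves* a group if the clients of that group freely reach its tail. No root arc serves all groups, because $t=2$. Call an edge of $Z$ *plain* if both of its ends are root arcs. Since it is a Steiner tree of $(D,\Gamma)$, its two ends together serve all groups.

**Lemma 18.** *If a root arc $p\in Z$ serves a group $K$, then some neighbour of $p$ in $Z$ is a root arc serving exactly the groups other than $K$.*

*Proof.* Take a dipath of inactive arcs from a client of $K$ to the tail of $p$. It ends in $\Sigma$, so it has an arc $a$ entering $\Sigma$. The tail of $a$ is either a client of $K$ or a Steiner vertex that is not shared. In either case, only clients of $K$ reach it.

By Lemma 13, $\{e\}$ is a Steiner tree of $(D_a,\Gamma)$ for some neighbour $e$ of $p$. There are clients outside $K$, since $p$ does not serve all groups, and they cannot use $a$. So $e$ is a root arc of $D$ that serves every group other than $K$. It cannot serve $K$ as well. $\square$

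**Lemma 19.** *$D$ contains a fan.*

*Proof.* No two inner arcs are adjacent in the odd cycle $Z$, so the number of plain edges is odd. Since $Z$ also contains an inner arc, some root arc $p\in Z$ has one neighbour that is inner and one neighbour $p'$ that is a root arc.

As $p'$ does not serve all groups, $p$ serves some group $K$. By Lemma 18, $p'$ serves exactly the groups other than $K$, and $p$ serves only $K$.

Suppose that there were two further groups. Lemma 18, applied to $p'$ and each of them, shows that both neighbours of $p'$ serve all groups but one. Then $p$ serves at least two groups, a contradiction.

So there are exactly two groups. Each root arc serves at most one of them, and the two ends of a plain edge serve different ones.

Delete the plain edges from $Z$. This leaves an odd number of paths, possibly of length zero, and each end of each path is a root arc serving exactly one group. Going around $Z$, the group changes across each of the plain edges. Their number is odd, so it also changes between the two ends of one of the paths.

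This path has the form
$$p_1,q_1,p_2,\dots,q_{n-1},p_n\qquad(n\ge2),$$
where the $p_i$ are root arcs and the $q_i$ are inner. Let $s_i$ be the tail of $p_i$. These vertices are distinct by (C2). Choose $u$ in the group served by $p_1$ and $u'$ in the group served by $p_n$.

No root arc serves both groups, so (N1) holds for free reachability. Condition (N2) is $(\dagger)$. Remark 15 now gives a fan. $\square$

*Proof of Theorem 9.* If no inner arc is active, Lemma 16 gives an odd wheel. Otherwise §4.4 gives a fan in the degenerate case, and Lemma 19 gives one in the regular case. $\square$

## 5 Concluding remarks

We close with examples showing the limits of Theorem 2.

**Proposition 20.**

- (1) *$W_n$ contains no fan and no odd wheel of order other than $n$. Likewise, $F_n$ contains no odd wheel and no fan of order less than $n$.*
- (2) *Some acyclic digraph $D$ contains an odd wheel although $Q(D)$ is integral.*
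- (3) *Some digraph $D$ with a universal root contains no odd wheel and no fan although $Q(D)$ is not integral.*

*Proof.* (1) No arc leaves a Steiner vertex of $W_n$, so there is no fan by Remark 8. An odd wheel in $W_n$ traces a cycle of its underlying graph, so it has order $n$.

The digraph $F_n$ has only two clients, so it contains no odd wheel. Consider any fan in it, with subdigraph $H$ and distinguished vertices $s'_1,\dots,s'_k$. By (N2), both clients reach $v$ in $H$.

Let $Y$ be the set of vertices that reach some $s'_i$ in $H$. By (N1) and (N2), $Y$ induces a weakly connected subdigraph containing $u$ and $u'$ but not $v$. The underlying graph of $F_n-v$ is a path from $u$ to $u'$, so $Y$ contains $s_1,\dots,s_n$. No arc leaves these vertices, so each is one of the $s'_i$. Hence $k\ge n$.

(2) Add the arcs $s_2s_1$, $s_3s_1$ and $s_1r$ to $W_3$. The underlying graph is outerplanar, so $Q(D)$ is integral by Theorem 1(iv).

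(3) Take Steiner vertices $v_1,\dots,v_4$ and clients $w_1,w_2,w_3,y,y'$. Take a universal root and the inner arcs
$$w_iv_i,\ \ w_iv_{i+1}\ \ (i\in[3]),\qquad v_4y,\quad yy',\quad y'v_4,\quad yv_1.$$
Let $v_1r,\ v_2r,\ v_3r,\ v_4y,\ y'r$ be active. Delete the other root arcs and make the other inner arcs inactive.

The five cyclically consecutive pairs of active arcs are the sets of arcs leaving
$$\{w_1,v_1,v_2\},\quad\{w_2,v_2,v_3\},\quad\{w_3,v_3,v_4\},\quad\{y',v_4\},\quad\{y,y',v_4,v_1\}.$$
So every Steiner tree has at least three active arcs. Every client has two dipaths to $r$ with no common active arc, so $\frac12\mathbf 1$ is feasible, with value $\frac52$. Hence $Q(D)$ is not integral.

By Remark 8, a fan would have order $2$ and $q_1=v_4y$. Its two clients reach $v_4$, so they are among $y,y',w_3$. Since $y$ reaches both $s_1$ and $s_2$, it is not one of them, by (N1). So $w_3$ is one, say $w_3=u$. The only vertex reached by both $w_3$ and $y$ in $D-r-q_1$ is $v_4$. Thus $s_1=v_4$, contrary to (N1) and (N2).

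An odd wheel would have order $3$, with $s_1,s_2,s_3$ among the $v_i$. No client reaches both $v_2$ and $v_4$, so only two triples remain. The triple $\{v_1,v_3,v_4\}$ fails because $w_3$ is the only client that reaches both $v_3$ and another of its vertices. For $\{v_1,v_2,v_3\}$, the client $w_3$ must reach $v_1$ through $y$. But $y$ reaches neither $v_2$ nor $v_3$, contrary to (W2). $\square$

Abdi et al. [1, Proposition 12] showed that every clutter is the clutter of Steiner cuts of a marked digraph, and took this as evidence that integrality would be hard to characterize. Their construction is acyclic. Hence every clutter already occurs as a minor for some acyclic digraph with a universal root. Theorem 2 shows that, in this class, any non-ideal minor is accompanied by an odd wheel or a fan.

By Proposition 20, a characterization for arbitrary root arcs or arbitrary directed cycles needs a different list of obstructions, and we leave both problems open. We also do not know whether the cut system is totally dual integral under the hypotheses of Theorem 2(a).
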